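# The limit of step size recovery in self-adaptive gradient projection methods for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu and Gibali showed that the gradient projection method, with steps computed from secant quotients, solves every strongly monotone and boundedly Lipschitz continuous variational inequality. Their steps never increase. We determine how fast the steps can be allowed to grow back.

We consider all deterministic rules with two properties. The step never exceeds a fixed multiple of the inverse of the latest Lipschitz quotient. Whenever the operator looks almost like $\ell I$ on the last few iterates, the step grows by a factor of at least $1+\gamma_n$, until it is of order $1/\ell$ or meets a safeguard computed from the starting point.

For nonincreasing $\gamma_n$ in an infinite-dimensional Hilbert space, such a rule can converge on all Lipschitz continuous and strongly monotone problems if and only if $\gamma_n\to0$. In that case a simple rule converges linearly, even under bounded Lipschitz continuity. Otherwise every such rule fails on some unconstrained problem. Without the safeguard, the iterates can be driven to infinity in finite dimension. In particular, the adaptive gradient rules of Malitsky and Mishchenko and of Latafat et al. do not extend to strongly monotone operators.

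**MSC:** 47J20; 47H05; 65K15; 90C25

**Keywords:** Variational inequalities; Self-adaptive step sizes; Strongly monotone; Boundedly Lipschitz continuous; Lower bounds

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. Given $F:C\to\mathcal H$, the problem $VI(C,F)$ asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$
The simplest method for (1.1) is the gradient projection method
$$x_{n+1}=P_C(x_n-\mu_nFx_n),\qquad n\ge0.\tag{1.2}$$
If $F$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, the step $\mu_n=\eta/L^2$ makes (1.2) a contraction. When these constants are unavailable, one can use the secant quotients
$$\eta(x,y)=\frac{\langle Fx-Fy,x-y\rangle}{\|x-y\|^2},\qquad L(x,y)=\frac{\|Fx-Fy\|}{\|x-y\|},\qquad\beta(x,y)=\frac{\eta(x,y)}{L(x,y)^2}.$$

He, Liu and Gibali [5] take $\mu_n=\eta_n/L_n^2$. Here $\eta_n$ is the least value of $\eta(\cdot,\cdot)$, and $L_n$ the largest value of $L(\cdot,\cdot)$, on the pairs $(x_k,x_{k-1})$ and $(x_k,x_0)$ with $k\le n$. The pairs containing the *anchor* $x_0$ keep the iterates bounded. They prove strong convergence for every strongly monotone $F$ that is Lipschitz continuous on bounded sets. However, their rule forgets nothing, so a single visit to a steep region shortens all later steps.

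Several methods avoid this drawback. Liu and Yang [8] allow summable increases of the step in extragradient-type schemes. For gradients of convex functions, Malitsky and Mishchenko [10, 11] and Latafat et al. [7] let the step in (1.2) grow back at a geometric rate. For monotone operators, geometric growth is achieved by Malitsky [9] and by Ou, Themelis and Latafat [13], who modify the iteration by averaging or by reflection. As noted in [13], the analysis for gradients relies on function values, which a general operator does not have. On the negative side, secant steps *without* a growth restriction, such as those of Barzilai and Borwein [1], can fail even for gradients [3], [11, Theorem 1]. To our knowledge, these works leave open whether geometric recovery is possible for (1.2) itself in the setting of [5].

We show that it is not, within a large class of rules (Definition 2.3). These rules keep $\mu_nL(x_n,x_{n-1})$ bounded. They are required to enlarge the step only when the last $m$ steps suggest an almost perfectly conditioned problem, and only up to a safeguard given by the anchor. Otherwise they may use the whole history in any way.

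If the growth factor is a constant $1+\gamma>1$, every such rule fails on a Lipschitz continuous and strongly monotone problem in infinite dimension (Theorem 4.1). This holds however small $\gamma$ and the safety factors are, and however large $m$ is. Rules without the safeguard fail in finite dimension as well. Conversely, any growth factors $1+\gamma_n$ with $\gamma_n\to0$ can be used under the assumptions of [5] (Theorem 3.3).

The counterexample is built from short planar arcs. On each arc $F$ is almost tangent to the circles about some center, so a step of noticeable length moves outward. At the same time $\|F\|$ decays so quickly that all secants look like those of a multiple of the identity, and the rule must eventually take such a step. After many arcs the radius has grown by a large factor, but $\|F\|$ has become small. The last step then separates the current point from all earlier ones. This lets us restore large values of $F$ without violating monotonicity, and the process starts again.

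Two ingredients are classical. Answering queries adaptively in unused directions goes back to Nemirovski and Yudin [12]. Prescribing an orbit and then applying Kirszbraun's theorem is the approach of Genel and Lindenstrauss [4].

Section 2 collects the tools and defines the class of rules. Section 3 contains the positive result and Section 4 the lower bound. Section 5 applies the lower bound to known rules, and Section 6 concludes.

## 2 Preliminaries

We use the following standard facts [2]. The projection $P_C$ is nonexpansive and monotone. For $x\in C$, the equality $x=P_C(x+\nu)$ holds if and only if $\langle\nu,y-x\rangle\le0$ for all $y\in C$.

If $F$ is $\eta$-strongly monotone and $x\neq y$, then $\beta(x,y)\le1/L(x,y)\le1/\eta$. We put $\beta(x,x)=+\infty$.

**Theorem 2.1** ([6]). *If $F:C\to\mathcal H$ is strongly monotone and boundedly Lipschitz continuous, then $VI(C,F)$ has exactly one solution $x^*$.*

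**Lemma 2.2.** *Let $S\subseteq\mathcal H$, and let $G:S\to\mathcal H$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, with $0<\eta<L$. Then $G$ extends to an operator on $\mathcal H$ that is $\eta/2$-strongly monotone and $2L^2/\eta$-Lipschitz continuous.*

*Proof.* The map $I-(\eta/L^2)G$ has Lipschitz constant $q=\sqrt{1-\eta^2/L^2}$. By the Kirszbraun–Valentine theorem [14], it has an extension $\Phi$ to $\mathcal H$ with the same constant. Take $(L^2/\eta)(I-\Phi)$ and note that $1-q\ge\eta^2/(2L^2)$. □

A *step size rule* is any deterministic assignment of a number $\mu_n>0$ to the history $(x_0,Fx_0,\dots,x_n,Fx_n)$. We call a set of points *$\epsilon$-regular with slope $\ell>0$* if any two of them satisfy
$$\|Fx-Fy-\ell(x-y)\|\le\epsilon\ell\|x-y\|.$$

**Definition 2.3.** Let $\gamma_n\ge0$. A rule *recovers at the rate* $\{\gamma_n\}$ if there are an integer $m\ge1$ and numbers $\epsilon,c,M>0$ with the following property. On every problem $VI(\mathcal H,F)$ with Lipschitz continuous and strongly monotone $F$, and as long as the solution has not been reached:

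- **(R1)** $\mu_nL(x_n,x_{n-1})\le M$ for $n\ge1$.
- **(R2)** If $n\ge m$ and $x_{n-m},\dots,x_n$ are $\epsilon$-regular with slope $\ell$, then
$$\mu_n\ge\min\{(1+\gamma_n)\mu_{n-1},\ c/\ell,\ c\,\beta(x_n,x_0)\}.$$

The rule is *anchor-free* if (R2) holds with the last term of the minimum omitted.

## 3 A self-adaptive iterative algorithm with increasing steps

**Algorithm 3.1.**

*Step 1.* Choose $x_0\in C$, $\mu_0>0$ and numbers $\gamma_n\ge0$. Set $n:=0$.

*Step 2.* Compute $x_{n+1}$ by (1.2). If $x_{n+1}=x_n$, stop; this point is $x^*$.

*Step 3.* Set $n:=n+1$, compute
$$\mu_n=\min\{(1+\gamma_n)\mu_{n-1},\ \beta(x_n,x_{n-1}),\ \beta(x_n,x_0)\},$$
and go to Step 2.

**Remark 3.2.** As in [5], each iteration uses one value of $F$ and one projection. A $\frac12$-regular pair with slope $\ell$ has $\beta\ge2/(9\ell)$. Hence the algorithm recovers at the rate $\{\gamma_n\}$, with $m=M=1$, $\epsilon=1/2$ and $c=2/9$.

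**Theorem 3.3.** *Let $F$ be $\eta$-strongly monotone and boundedly Lipschitz continuous, and suppose that Algorithm 3.1 does not stop. Then $\{x_n\}$ is bounded. If $L_B$ is a Lipschitz constant of $F$ on this sequence and $\underline\mu=\min\{\mu_0,\eta/L_B^2\}$, then*
$$\|x_n-x^*\|\le\frac{\|x_1-x_0\|}{\eta\mu_0}\Big(\frac{\mu_0}{\underline\mu}\Big)^{3/2}\exp\Big(\frac32\sum_{k=1}^n\gamma_k-\frac{n\eta\underline\mu}2\Big),\qquad n\ge1.\tag{3.1}$$
*In particular, $x_n\to x^*$ $R$-linearly whenever $\gamma_n\to0$.*

*Proof.* First we prove boundedness, by the argument of [5]. For $n\ge1$ we have $\mu_n\eta\le1$ and $\mu_n\le\beta(x_n,x_0)$, so
$$\|x_n-x_0-\mu_n(Fx_n-Fx_0)\|^2\le(1-\mu_n\eta)\|x_n-x_0\|^2.$$
It follows that
$$\|x_{n+1}-x_0\|\le\Big(1-\frac{\mu_n\eta}2\Big)\|x_n-x_0\|+\mu_n\|Fx_0\|\le\max\Big\{\|x_n-x_0\|,\frac{2\|Fx_0\|}\eta\Big\}.$$
Thus $\{x_n\}$ is bounded, and induction gives $\mu_n\ge\underline\mu$.

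Second, put
$$r_n=Fx_n-Fx_{n-1}-\frac{x_n-x_{n-1}}{\mu_{n-1}},\qquad D_n=\frac{\|x_{n+1}-x_n\|}{\mu_n}.$$
By (1.2), $\langle r_n-Fx_n,y-x_n\rangle\le0$ for all $y\in C$. Hence $x_n=P_C(x_n+\mu_n(r_n-Fx_n))$, which gives $D_n\le\|r_n\|$. We also obtain
$$\eta\|x_n-x^*\|^2\le\langle Fx_n,x_n-x^*\rangle\le\langle r_n,x_n-x^*\rangle,$$
so that $\|x_n-x^*\|\le\|r_n\|/\eta$.

Finally, let $q_n=\mu_{n-1}/\mu_n$ and $s=\mu_n\eta(x_n,x_{n-1})$. The inequality $\mu_n\le\beta(x_n,x_{n-1})$ yields $s\le1$ and
$$\|r_n\|^2\le(1-2q_ns+q_n^2s)D_{n-1}^2.$$
If $q_n\le1$, the factor is at most $1-q_ns\le e^{-\eta\underline\mu}$. If $q_n>1$, it equals
$$1-s+s(q_n-1)^2\le e^{-s}\big(1+3(q_n-1)^2\big)\le q_n^3e^{-\eta\underline\mu}.$$
We multiply these estimates and use
$$\prod_{k=1}^n\max\{q_k,1\}=\frac{\mu_0}{\mu_n}\prod_{k=1}^n\max\{q_k^{-1},1\}\le\frac{\mu_0}{\underline\mu}\exp\sum_{k=1}^n\gamma_k.$$
This gives (3.1). □

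## 4 The lower bound

**Theorem 4.1.** *Suppose that a step size rule on $\mathcal H$ recovers at a constant rate $\gamma>0$. Let $C=\mathcal H$ and $x_0=0$.*

1. *If $\dim\mathcal H=\infty$, there is a Lipschitz continuous and strongly monotone $F:\mathcal H\to\mathcal H$ for which the sequence (1.2) is bounded and $\inf_n\|x_n-x^*\|>0$.*
2. *If the rule is anchor-free and $\dim\mathcal H>d$, there is such an $F$ for which $\|x_n\|\to\infty$.*

*The integer $d$, and a bound for the condition number $L/\eta$ of $F$, depend only on $m,\epsilon,c,M,\gamma$.*

**Corollary 4.2.** *Let $\dim\mathcal H=\infty$, and let $\gamma_n\ge0$ be nonincreasing. The following are equivalent.*

- *(a) $\gamma_n\to0$.*
- *(b) Algorithm 3.1 converges strongly to $x^*$ on every strongly monotone and boundedly Lipschitz continuous problem in $\mathcal H$, for all $x_0$ and $\mu_0$.*
- *(c) Some rule that recovers at the rate $\{\gamma_n\}$ converges strongly to $x^*$ on every strongly monotone and Lipschitz continuous problem $VI(\mathcal H,F)$, for all $x_0$.*

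*Proof.* Theorem 3.3 gives (a)⇒(b), and Remark 3.2 gives (b)⇒(c). If (a) fails, then $\gamma_n\ge\gamma>0$ for all $n$, and Theorem 4.1 excludes (c). □

The rest of this section proves Theorem 4.1. Weakening the hypotheses if necessary, we assume $\epsilon\le1/2$ and $c,\gamma\le1\le M$. A *constant* is a positive number that depends only on $m,\epsilon,c,M,\gamma$. Put
$$T=m+1+\frac2\gamma,\quad K=\frac{100M^2}\epsilon,\quad h=\frac{\epsilon\gamma c}{10KT},\quad\sigma=\frac h{16T},\quad\lambda=\frac4{\sigma^2},\quad\rho=\frac h{32K}.$$
Note that $Th\le1/(4000M^2)$. Let $J$ be the least integer with $(1+h^2/4)^J\rho^2\ge1$, and let $\Lambda=\lambda^J$. We treat the two parts of the theorem together, using the parameters
$$\text{Case 1: }\ R_p=1,\quad\delta=\frac{\sigma\rho^2}{128MJ\Lambda};\qquad\qquad\text{Case 2: }\ R_p=2^p,\quad\delta=0.$$

We first build a normalized orbit in $\ell^2$. The standard basis is $e_0,e_1,\dots$, and $P$ denotes the projection onto the unit ball.

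**Construction 4.3.** Given steps $t_1,t_2,\ldots>0$, we define points $\xi_n=z_n+w_n$ and values $f_n$. Think of $z_n$ as a center and of $w_n$ as a radius vector. The indices are grouped into consecutive *arcs* $j=1,2,\dots$, and the arcs are grouped into consecutive *phases* $p=0,1,\dots$. Each arc has a *level* $\Omega$. Each phase has a *seed*, which is a basis vector.

Arc 1 starts with $z_1=0$, $w_1=e_0/(2K)$ and level $2$. It is the only arc of phase $0$, whose seed is $e_0$.

Suppose that arc $j$ starts at the index $s$ with level $\Omega$. At this moment $z_s,w_s\in\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Put $\omega_s=\Omega$ and $u=w_s/\|w_s\|$, and identify $au+be_j$ with the complex number $a+\mathrm ib$. For an index $n$ of this arc, set
$$g_n=\omega_n(\sigma-\mathrm i)w_n,\qquad f_n=g_n+\delta Pz_n,\qquad h_n=t_n\omega_n,$$
$$w_n^+=w_n-t_ng_n=(1-\sigma h_n+\mathrm ih_n)w_n,\qquad z_n^+=z_n-t_n\delta Pz_n.$$

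If $h_n<h$, step $n$ is *short*. The arc then continues with
$$w_{n+1}=w_n^+,\qquad z_{n+1}=z_n^+,\qquad\omega_{n+1}=\frac{\omega_n}{1+Kh_n}.$$

If $h_n\ge h$, step $n$ is *long*, and arc $j+1$ starts at $n+1$. Let $p$ be the current phase. There are two possibilities.

- *Turn.* If $p\ge1$ and $\|w_n^+\|<R_p$, the phase continues with $w_{n+1}=w_n^+$, $z_{n+1}=z_n^+$ and level $\Omega/\lambda$.
- *Restart.* Otherwise phase $p+1$ begins, with seed $e_j$, level $\Lambda$, and
$$w_{n+1}=\langle w_n^+-w_n,e_j\rangle e_j,\qquad z_{n+1}=z_n^++v_p,\qquad\text{where }v_p=w_n^+-w_{n+1}.$$

In all cases $\xi_{n+1}=\xi_n-t_nf_n$.

We assume that the steps satisfy the following two conditions.

- **(T1)** $t_1\le M$, and $t_n\|f_n-f_{n-1}\|\le M\|\xi_n-\xi_{n-1}\|$ for $n\ge2$.
- **(T2)** If $n-m,\dots,n$ lie in one arc of level $\Omega$, and the corresponding data $\xi_k\mapsto f_k$ are $\epsilon$-regular with slope $K\Omega\ge4$, then $t_n\ge\min\{(1+\gamma)t_{n-1},c/(K\Omega)\}$.

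The estimates below are inductive. Those concerning the data $(\xi_k,f_k)$ with $k\le n$ use only $t_1,\dots,t_{n-1}$. Within an arc we write $w_k=a_k+\mathrm ib_k$ and $w_k^+=a_k^++\mathrm ib_k^+$, so that
$$g_k=\omega_k\big[(b_k+\sigma a_k)u-(a_k-\sigma b_k)e_j\big].\tag{4.1}$$

**Lemma 4.4.** *Let arc $j$ start at $s$ with $\Omega\ge2$, $\|w_s\|\ge2\rho$ and $h_s\le2M$. Then it ends with a long step $n$. With $y=w_n^+$, the following hold for $s\le k\le n$.*

- *(a) The data of the whole arc are $\epsilon$-regular with slope $K\Omega$.*
- *(b) $\Omega/2\le\omega_k\le\Omega$ and $\|w_s\|/2\le\|w_k\|\le2\|w_s\|$. Moreover, $h_s+\dots+h_{n-1}\le Th$, and $h_k\le2M/K$ if $k>s$.*
- *(c) $0<a_k^+<a_k$, $0\le b_k<b_k^+$, and*
$$\max\{\|w_k^+-w_k\|,\|\xi_{k+1}-\xi_k\|\}\le2(b_k^+-b_k)=2\langle\xi_{k+1}-\xi_k,e_j\rangle.\tag{4.2}$$
- *(d) $\|y\|^2\ge(1+h^2/4)\|w_s\|^2$ and $\langle g_k,y\rangle\le0$.*

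*Proof.* Assume for the moment only that the steps $s,\dots,n-1$ are short and that $S:=h_s+\dots+h_{n-1}\le Th$. This is trivially true for $n=s$.

A short step $k$ multiplies $\|w\|^2$ by a number in $[1-2\sigma h_k,1+h_k^2]$, and it increases $\arg w$ by at most $2h_k$. Hence, for $s\le k\le n$,
$$(1-KS)\Omega\le\omega_k\le\Omega,\qquad\Big(1-\frac{h^2}8\Big)\|w_s\|^2\le\|w_k\|^2\le4\|w_s\|^2,\qquad0\le b_k\le3Th\,a_k.\tag{4.3}$$
In particular, $\omega_k\ge\Omega/2\ge1$ and $\|w_k\|\ge\rho$. By (4.1), $\langle g_k,u\rangle>0$ and $-\langle g_k,e_j\rangle\ge\frac34\|g_k\|$. Moreover $z_k\perp e_j$, and
$$\|z_k^+-z_k\|\le\delta t_k\le(\delta/\rho)\|w_k^+-w_k\|.$$
These facts give (4.2).

For $s\le k<n$ we have $\omega_k-\omega_{k+1}=Kh_k\omega_{k+1}$ and $w_{k+1}-w_k=-h_k(\sigma-\mathrm i)w_k$. This yields the key identity
$$g_{k+1}-g_k=\omega_{k+1}(K+\sigma-\mathrm i)(w_{k+1}-w_k).$$
With $\ell=K\Omega$, we deduce from it and from (4.2) that
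$$\|f_{k+1}-f_k-\ell(\xi_{k+1}-\xi_k)\|\le\ell\Big(KS+\frac2K+\frac{2\delta}\rho\Big)\|w_{k+1}-w_k\|\le\epsilon\ell\,\langle\xi_{k+1}-\xi_k,e_j\rangle.$$
The right-hand side telescopes. Therefore the data with indices $s,\dots,n$ are $\epsilon$-regular with slope $\ell$. In particular $\|f_k-f_{k-1}\|\ge\frac\ell2\|\xi_k-\xi_{k-1}\|>0$, and (T1) gives $h_k\le2M/K$ for $s<k\le n$.

Suppose that step $n$ is also short. For $s+m\le k\le n$, condition (T2) gives
$$h_k\ge\min\Big\{\frac{1+\gamma}{1+Kh}h_{k-1},\frac c{2K}\Big\}.$$
Since $h_k<h\le c/(2K)$ and $Kh\le\gamma/3$, it follows that $h_k\ge(1+\gamma/2)h_{k-1}$. Consequently
$$h_s+\dots+h_n\le mh+(1+2/\gamma)h=Th,$$
and the induction continues. The geometric growth also shows that a long step must occur. From now on $n$ is that step. This proves (a) and (b).

Since $h_k\le2M$, we have $a_k^+=a_k-h_k(b_k+\sigma a_k)\ge(1-8MTh)a_k>0$. This completes (c).

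The long step multiplies $\|w\|^2$ by at least $1+h_n(h_n-2\sigma)\ge1+h^2/2$. Together with (4.3), this gives the first part of (d). The angle $\psi$ from $w_k$ to $y$ lies in $[\arctan h,\pi/2)$. As $\sigma<h$,
$$\langle g_k,y\rangle=\omega_k\|w_k\|\|y\|(\sigma\cos\psi-\sin\psi)\le0.\qquad\square$$

**Lemma 4.5.** *Every arc satisfies the assumptions of Lemma 4.4, and every phase has at most $J$ arcs. Let $k$ belong to arc $j$ and to phase $p$, and let $e_{j_0}$ be the seed of this phase.*

- *(a) $1\le\omega_k\le\Lambda$, $\rho R_p\le\|w_k\|\le2R_p$ and $\|g_k\|\le4\Lambda R_p$.*
- *(b) $z_k^+=\pi_kz_k$ with $\pi_k\in[0,1]$. During one phase the center moves by at most $3MJ\delta$.*
- *(c) $z_k\in\operatorname{span}\{e_0,\dots,e_{j_0}\}$ and $w_k,g_k,v_p\in\operatorname{span}\{e_{j_0},e_{j_0+1},\dots\}$. All coordinates of these four vectors are nonnegative, except for the $j$th coordinate of $g_k$. Here $j>j_0$.*
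- *(d) For a constant $B\ge1$, we have $\|\xi_k\|\le BR_p$ and $\rho R_p/2\le\|f_k\|\le BR_p$.*

*Proof.* We prove the following by induction.

- Each arc of phase $p$ starts with $2\le\Omega\le\Lambda$, $2\rho R_p\le\|w_s\|<R_p$ and $h_s\le2M$.
- The first arc of a phase starts with $\|w_s\|\le4MR_p/K$.
- Every other arc starts with $h_s\le2M/K$.

Arc 1 has these properties. Suppose that they hold up to arc $j$, which ends with the long step $n$.

First consider a turn. By Lemma 4.4(d), $2\rho R_p\le\|w_{n+1}\|<R_p$. By the same lemma and the choice of $J$, fewer than $J$ arcs of the phase have been completed. The new level is therefore at least $\lambda$. Since $\omega_{n+1}\le2\omega_n/\lambda$ and $\|w_{n+1}\|\le3M\|w_n\|$, we have $\|g_{n+1}\|\le\|g_n\|/8$. Also $\delta\le\|g_n\|/8$, so $\|f_{n+1}\|\le\|f_n\|/2$. Now (T1) gives $t_{n+1}\le2Mt_n$, and hence
$$h_{n+1}\le4Mh_n/\lambda\le8M^2/\lambda\le2M/K.$$

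Next consider a restart, and put $r=\|w_{n+1}\|=b_n^+-b_n$. By (4.1) and (4.2),
$$h\|w_n\|/2\le r\le h_n\|w_n\|.$$
If $p=0$, then $1/(4K)\le\|w_n\|\le1/K$ and $h_n\le2M$. If $p\ge1$, the first arc of the phase ends with $\|y\|\le24M^2R_p/K<R_p$, so arc $j$ is not the first one. Therefore $h_n\le2M/K$ and $R_p/2\le\|w_n\|\le2R_p$. In both situations,
$$2\rho R_{p+1}\le\frac{hR_p}{8K}\le r\le\frac{4MR_p}K.$$
Furthermore, $\langle f_{n+1}-f_n,e_{j+1}\rangle=-\Lambda r$, while $\|\xi_{n+1}-\xi_n\|\le2r$ by (4.2). Thus (T1) gives $h_{n+1}\le2M$. This completes the induction, and (a) follows.

Part (b) holds because $t_k\delta\le2M\delta\le1$, and because the steps of a phase sum to at most $J(Th+2M)\le3MJ$.

At a restart,
$$v_p=a_n^+u+b_ne_j,\qquad\|v_p\|\le\|w_n\|\le2R_p.\tag{4.4}$$
Part (c) follows by induction from (4.1), (4.4) and Lemma 4.4(c).

For (d), it remains to bound the centers. In Case 2, $\|z_k\|\le\sum_{q<p}2R_q\le2R_p$.

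In Case 1, let $Z_p$ be the norm of the center at the start of phase $p$. We have $\|z_k^+\|\le\max\{\|z_k\|-t_k\delta,1\}$, and each phase contains a step with $t_k\ge h/\Lambda$. At the restart that ends the phase, $z_n^+$ and $v_p$ overlap only in the seed coordinate. Both have size at most $2$ there, by (4.4). With $\delta'=\delta h/\Lambda$, we obtain
$$Z_{p+1}^2\le\max\{Z_p-\delta',1\}^2+12.$$
By induction, $Z_p\le13/\delta'$. □

**Lemma 4.6.** *Let $k<l$ lie in different arcs, with $l$ in phase $p$. Then, with $\alpha=\sigma\rho^2/4$,*
$$\langle f_k-f_l,\xi_k-\xi_l\rangle\ge\alpha R_p^2.$$

*Proof.* We use two facts repeatedly. First, $\langle g_k,w_k\rangle=\sigma\omega_k\|w_k\|^2$. Second, let $j'$ be a later arc in the phase of $k$, with unit vector $u'$. Then
$$\langle g_k,au'+be_{j'}\rangle\le0\qquad\text{for all }a\ge0\text{ and }b\in\mathbb R.\tag{4.5}$$
Indeed, by Lemma 4.4(c), $u'$ is a positive multiple of the final vector $y$ of the arc of $k$, plus a combination of later basis vectors. So (4.5) follows from Lemma 4.4(d).

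We now show that
$$\langle g_k-g_l,\xi_k-\xi_l\rangle\ge2\alpha R_p^2-24MJ\Lambda\delta.\tag{4.6}$$
Recall that $R_p=1$ whenever $\delta>0$.

Suppose first that $k$ also lies in phase $p$. Then $\omega_l\le2\omega_k/\lambda=\sigma^2\omega_k/2$. By (4.5) and Young's inequality,
$$\langle g_k-g_l,w_k-w_l\rangle\ge\sigma\omega_k\|w_k\|^2+\sigma\omega_l\|w_l\|^2-2\omega_l\|w_k\|\|w_l\|\ge\frac\sigma2\omega_l\|w_l\|^2\ge2\alpha R_p^2.$$
Since $\|g_k-g_l\|\|z_k-z_l\|\le24MJ\Lambda\delta$, we get (4.6).

Now suppose that $k$ lies in a phase $q<p$, which ends with step $n$ of arc $j$. We claim that
$$\langle g_k,v_q\rangle\le\langle g_k,w_k\rangle.$$
If $k$ lies in an arc before $j$, this follows from (4.4) and (4.5). If $k$ lies in arc $j$, it follows from (4.1), because $a_n^+\le a_k$ and $b_n\ge b_k$.

By Lemma 4.5(b) and (c), $0\le\langle g_k,z_n^+\rangle\le\langle g_k,z_k\rangle$. Hence
$$\langle g_k,z_{n+1}\rangle\le\langle g_k,\xi_k\rangle\qquad\text{and}\qquad\langle g_k,\xi_k\rangle\ge0.$$
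By the same parts of Lemma 4.5, the projection of $\xi_l$ onto $\operatorname{span}\{e_0,\dots,e_j\}$ has the form $\pi z_{n+1}+be_j$, with $\pi\in[0,1]$ and $b\ge0$. The vector $g_k$ lies in this span, and $\langle g_k,e_j\rangle\le0$. Therefore
$$\langle g_k,\xi_k-\xi_l\rangle\ge0.\tag{4.7}$$

Let phase $p$ start at the index $s$ with seed $e_{j_0}$. Both $z_s$ and $\xi_k$ lie in $\operatorname{span}\{e_0,\dots,e_{j_0}\}$. By (4.4) and Lemma 4.4(c),
$$\langle\xi_k,e_{j_0}\rangle\le b_{s-1}=\langle z_s,e_{j_0}\rangle.$$
Lemma 4.5(c) now gives $\langle g_l,z_s-\xi_k\rangle\ge0$. Consequently,
$$\langle g_l,\xi_l-\xi_k\rangle\ge\langle g_l,w_l\rangle-\|g_l\|\|z_l-z_s\|\ge4\alpha R_p^2-12MJ\Lambda\delta.$$
Adding (4.7) proves (4.6) in this situation too.

Finally, $P$ is monotone, so
$$\delta\langle Pz_k-Pz_l,\xi_k-\xi_l\rangle\ge\delta\langle Pz_k-Pz_l,w_k-w_l\rangle\ge-8\delta.$$
The total error is thus at most $32MJ\Lambda\delta\le\alpha$. □

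*Proof of Theorem 4.1.* First, we show that the map $\xi_n\mapsto f_n$ is strongly monotone and Lipschitz continuous, with moduli bounded by constants. Within an arc this follows from Lemma 4.4(a). For indices $k<l$ in different arcs, with $l$ in phase $p$, the differences $\Delta\xi=\xi_k-\xi_l$ and $\Delta f=f_k-f_l$ satisfy
$$\|\Delta\xi\|,\ \|\Delta f\|\le2BR_p,\qquad\langle\Delta f,\Delta\xi\rangle\ge\alpha R_p^2.\tag{4.8}$$
Hence $\|\Delta\xi\|\ge\alpha R_p/(2B)$. It follows that
$$\langle\Delta f,\Delta\xi\rangle\ge\frac\alpha{4B^2}\|\Delta\xi\|^2,\qquad\|\Delta f\|\le\frac{4B^2}\alpha\|\Delta\xi\|.$$

Second, we place the orbit in $\mathcal H$. Fix a unit vector $\bar e\in\mathcal H$. In Case 1, let $U:\ell^2\to\bar e^\perp$ be a linear isometry.

In Case 2, let $N\ge1$ be an integer to be chosen below, and put $d=(N+1)J+1$. Choose orthonormal vectors $\bar e_0,\dots,\bar e_{d-1}\in\bar e^\perp$, and define a linear map on finitely supported sequences by
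$$Ue_j=\bar e_{j\bmod d}.$$
The phases from $\max\{p-N,0\}$ to $p$, together with their seeds, use at most $d$ consecutive basis vectors. So $U$ is isometric on their span $W_p$. As $\delta=0$, the space $W_p$ contains $f_n$, $f_n-f_{n-1}$ and $\xi_n-\xi_{n-1}$ for $n$ in phase $p$. It also contains all differences of points, and of values, within an arc of that phase.

In Case 2 we have $f_k=g_k$, and $\xi_k$ is the sum of $w_k$ and the vectors $v_q$ of the earlier phases. Each summand that belongs to phase $q$ has at most $J+1$ nonzero coordinates and norm at most $4\Lambda2^q$. Its image under $U$ therefore has norm at most $4\Lambda\sqrt{J+1}\,2^q$.

Thus, for $k$ in a phase not later than $p$, the images $U\xi_k$ and $Uf_k$ have norm at most $B_12^p$. Moreover, each of $\xi_k$ and $f_k$ is an element of $W_p$ plus a remainder from the phases before $p-N$. This remainder has norm at most $B_12^{p-N}$, both before and after applying $U$. So applying $U$ changes the inner product in (4.8) by at most $B_24^p2^{-N}$. The constants $B_1$ and $B_2$ do not depend on $N$. We choose $N$ with $B_22^{-N}\le\alpha/2$. Then (4.8) holds for the images, with other constants.

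In both cases, put $X_n=U(\xi_n-\xi_1)$ and $Y_n=Uf_n$. We have shown that $X_n\mapsto Y_n$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, for constants $\eta\le1\le L$. Also $X_1=0$ and $\|Y_1\|\le1$.

Third, we let the rule choose the steps. Set $x_0=0$ and $Fx_0=-\bar e$, and let $\mu_0$ be the step that the rule returns. With $\tau=\min\{\sqrt\eta,1/B\}$, define for $n\ge1$
$$x_n=\mu_0(\bar e+\tau X_n),\qquad Fx_n=\tau Y_n,\qquad t_n=\mu_n/\mu_0,$$
where $\mu_n$ is the step returned for the history up to $x_n$. These points satisfy $x_{n+1}=x_n-\mu_nFx_n$ for all $n\ge0$.

To justify this recursion, assume that $t_1,\dots,t_{n-1}$ satisfy (T1) and (T2). Then the preceding estimates apply to the data with indices up to $n$. For $1\le k\le n$ we have
$$\langle Y_k,X_k\rangle\ge\eta\|X_k\|^2-\|X_k\|\ge\frac\eta2\|X_k\|^2-\frac1{2\eta}.$$
Therefore
$$\langle Fx_k-Fx_0,x_k-x_0\rangle\ge\frac{\mu_0}2\big(1+\eta\tau^2\|X_k\|^2\big)\ge\frac\eta{2\mu_0}\|x_k-x_0\|^2,\tag{4.9}$$
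$$\|Fx_k-Fx_0\|\le2+L\tau\|X_k\|\le\frac{3L}{\mu_0}\|x_k-x_0\|.$$
So $F$ is $\eta/(2\mu_0)$-strongly monotone and $3L/\mu_0$-Lipschitz continuous on $\{x_0,\dots,x_n\}$. By Lemma 2.2, the history comes from a problem covered by Definition 2.3. Hence $\mu_n$ is defined and satisfies (R1) and (R2).

Condition (R1) gives (T1); for $n=1$ we use $L(x_1,x_0)\ge1/\mu_0$. A slope $K\Omega$ of the normalized data corresponds to the slope $K\Omega/\mu_0$ of $F$. In Case 2, therefore, (R2) without the anchor term gives (T2). In Case 1 we have $\|Fx_n-Fx_0\|^2=1+\tau^2\|Y_n\|^2\le2$, so (4.9) gives $\beta(x_n,x_0)\ge\mu_0/4$. Since $K\Omega\ge4$, condition (R2) again gives (T2). This completes the recursion.

Finally, we extend $F$ from $\{x_n:n\ge0\}$ to $\mathcal H$ by Lemma 2.2. The condition number of the extension is at most $4(6L/\eta)^2$. Applied to this operator, the rule generates exactly the sequence $\{x_n\}$. For $n$ in phase $p$, Lemma 4.5(d) gives
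$$\|Fx_n\|\ge\tau\rho R_p/2.$$
The extension is Lipschitz continuous and vanishes at $x^*$. In Case 1 it follows that the bounded sequence $\{x_n\}$ stays at a positive distance from $x^*$. In Case 2 every phase is finite, so $\|Fx_n\|\to\infty$ and hence $\|x_n\|\to\infty$. □

## 5 Examples

In this section $\bar\eta_n=\eta(x_n,x_{n-1})$, $\bar L_n=L(x_n,x_{n-1})$ and $\theta_n=\mu_n/\mu_{n-1}$.

**Example 1** (Finite memory in the rule of [5]). Fix $m\ge1$ and $c'>0$, and let
$$\mu_n=c'\,\frac{\min_k\bar\eta_k}{\max_k\bar L_k^2},$$
where $k$ ranges over the last $m$ steps, or over all steps if $n<m$. Then (R1) holds with $M=c'$. On a $\frac12$-regular window we have $\mu_n\ge2c'/(9\ell)$. So both parts of Theorem 4.1 apply.

This remains true if the step is also capped by $(1+\gamma)\mu_{n-1}$ with $\gamma>0$. If it is further capped by $\beta(x_n,x_0)$, part 1 still applies.

**Example 2** (Adaptive gradient rules). The rules of [10], [11, Algorithm 2] and [7] have the form
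$$\mu_n=\min\big\{\sqrt{a+\theta_{n-1}}\,\mu_{n-1},\ S_n\big\}.$$
Their parameters are $a=1,\ \frac23,\ 1$, respectively, and
$$S_n=\frac1{2\bar L_n},\qquad S_n=\frac{\mu_{n-1}}{\sqrt{[2\mu_{n-1}^2\bar L_n^2-1]_+}},\qquad S_n=\frac{\mu_{n-1}}{2\sqrt{[\mu_{n-1}^2\bar L_n^2-\mu_{n-1}\bar\eta_n]_+}}.$$
Take any $\mu_0>0$ and $\theta_0\in[0,2]$. Then $\theta_n\le2$ for all $n$. In each case $S_n\bar L_n\le1$ whenever $\mu_{n-1}\bar L_n\ge2$. Hence (R1) holds with $M=4$.

In each case we also have $S_n\ge1/(2\bar L_n)$. If $x_{n-2},x_{n-1},x_n$ are $\frac12$-regular with slope $\ell$, it follows that $S_{n-1},S_n\ge1/(3\ell)$. There are two possibilities.

- If $\mu_{n-1}=S_{n-1}$, then $\mu_n\ge1/(4\ell)$.
- Otherwise $\theta_{n-1}\ge\sqrt{2/3}$, and then $\mu_n\ge\min\{\frac65\mu_{n-1},1/(3\ell)\}$.

So these rules are anchor-free and recover at the rate $\gamma=1/5$. By Theorem 4.1, each of them tends to infinity for some Lipschitz continuous and strongly monotone operator on a finite-dimensional space. Multiplying $S_n$ by a safety factor in $(0,1)$ only changes $c$, so it does not restore convergence.

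Such an operator is cocoercive. Thus the convergence theorems of [7, 10, 11] depend on $F$ being a gradient, and not only on its cocoercivity.

## 6 Conclusions

The step sizes of He, Liu and Gibali need not be nonincreasing. They may grow by any factors $1+\gamma_n$ with $\gamma_n\to0$, and the method still converges linearly under the same assumptions. Among the rules of Definition 2.3, in infinite dimension and for nonincreasing $\gamma_n$, this is the exact limit. For anchor-free rules, geometric recovery already fails in finite dimension.

The lower bound does not cover rules that violate (R1), and it leaves open the case of anchored rules in finite dimension. The dimension and the condition number of our examples are very large, and we have not optimized them. By (3.1), a constant rate $\gamma<\eta\underline\mu/3$ is harmless for Algorithm 3.1. It would be interesting to find the largest harmless rate for a given condition number.
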